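# A Classification of the Differential Equation Scaling Limits of Deep Random Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Infinite-depth-and-width limits of random networks have been computed one architecture at a time, and different architectures keep producing the same equations. We show that this is forced. We let a layer be any random map of the unit sphere whose effect on inner products is rotation invariant in law, and we place no condition on the depth-to-width ratio.

- First, suppose that the correlation of two inputs has continuous limiting paths from just two initial values. Then every limit of the correlation matrix, for any number of inputs, solves the correlation form of the Neural Covariance SDE. Its drift is a Galton–Watson generator, and its noise has one free parameter. Each such equation is also the limit of a shaped multilayer perceptron (MLP).
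- Second, we classify the diffusion limits obtained by magnifying correlations near one, as is done for unshaped networks. The drift is the mechanism of a continuous-state branching process, the noise has two free parameters, and all such equations occur.

Both results rest on a rigidity property that extends to unnormalized layers and attention: at large width, the only surviving noise comes from a linear map shared by all inputs and from mixing the tokens within each input.

## 1 Introduction

Martens et al. (2021) and Zhang et al. (2022) found that deep networks can be trained without skip connections or normalization if the activation is *shaped*, that is, moved towards the identity as the depth grows. Li et al. (2022) showed that the covariance of a shaped MLP with depth $d$ proportional to width $n$ converges to a diffusion, the Neural Covariance SDE.

Li and Nica (2024) then observed several coincidences. The ODE limit of a ResNet matches the drift of this SDE. The diffusion coefficient comes from the affine-invariant metric on positive definite matrices. Even an unshaped ReLU network obeys a diffusion once its correlation is magnified near one. They suggested that stability requires weak nonlinearities, and that products of random matrices are the reason depth and width limits can fail to commute. They also asked how shaping compares with skip connections and normalization.

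These observations raise a question that further examples cannot settle: *which differential equations can be the limit of a deep network?* A layer may contain gates, bottlenecks, routing, normalization, or an activation that depends arbitrarily on $n$ and $d$. One might expect this freedom to produce many kinds of noise, and at fixed width it does. We show that almost all of it disappears as $n\to\infty$, however slowly.

- First, every continuous limit of a normalized isotropic network is the limit of a shaped MLP (Theorem 3.1). Each layer must lie within $O(d^{-1/2})$ of a linear map, and all randomness in the limit comes from these linear maps.
- Second, the limits near correlation one are indexed by a branching mechanism and two constants (Theorem 4.1). The equation of Li and Nica (2024) is a $3/2$-stable member of this family.

In both results the hypotheses concern two inputs, while the conclusions concern any number.

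Section 2 gives the setting and recalls the known limits. Section 3 proves the first classification and extends the rigidity of the noise to attention. Section 4 uses that extension to treat the unshaped regime.

### 1.1 Related Work

Covariance limits are known for shaped MLPs (Li et al., 2022), scaled ResNets (Hayou and Yang, 2023; Cirone et al., 2023), shaped residual and attention layers (Noci et al., 2023), and unshaped ReLU networks (Li and Nica, 2024). Hanin and Jiang (2026) use the SDE to study Bayesian inference. Each of these works starts from a formula for the layer. We assume only a symmetry.

At fixed width, infinite depth leads to diffusions of the neurons themselves (Peluchetti and Favaro, 2020). The rotation invariant examples are isotropic Brownian flows, whose noise covariances form an infinite-dimensional family (Baxendale and Harris, 1986; Raimond, 1999). Our results therefore need $n\to\infty$.

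The description of the drift follows classical lines. Positive definite kernels in all dimensions were characterized by Schoenberg (1938, 1942), and their conditional versions by Micchelli (1986) and Guo et al. (1993). Daniely et al. (2016) related such kernels to activations, and Liang and Tran-Bach (2022) related their compositions to Galton–Watson processes. Rescaled Galton–Watson processes converge to continuous-state ones (Lamperti, 1967). Our extension of approximate linearity from one sphere to all inputs resembles self-correction in linearity testing (Blum et al., 1993). To our knowledge, the rigidity of the noise and the resulting classifications are new.

## 2 Background on Isotropic Networks

Write $\mathbb S$ for the unit sphere of $\mathbb R^n$.

**Definition 2.1.** A jointly measurable random map $\Phi:\mathbb S\to\mathbb S$ is an *isotropic layer* if, for all $x^1,\dots,x^m$, the law of $[\langle\Phi(x^\alpha),\Phi(x^\beta)\rangle]_{\alpha,\beta}$ depends only on $[\langle x^\alpha,x^\beta\rangle]_{\alpha,\beta}$.

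For example, let $W,U$ be independent Gaussian or Haar matrices, and let $g$ be any measurable map, possibly random but independent of them. Provided the denominators are almost surely nonzero,

$$\Phi(x)=\frac{g(Wx)}{|g(Wx)|}\qquad\text{and}\qquad \Phi(x)=\frac{x+Ug(Wx)}{|x+Ug(Wx)|}$$

are isotropic. The map $g$ may contain further layers, biases, experts and any per-example normalization. In a positively homogeneous network the division does not affect correlations, so shaped and unshaped ReLU MLPs are included. (If $g(Wx)=0$ in the first example, we output a fixed unit vector.)

A network composes iid copies of $\Phi$:

$$x^\alpha_{\ell+1}=\Phi_{\ell+1}(x^\alpha_\ell),\qquad \rho^{\alpha\beta}_\ell=\langle x^\alpha_\ell,x^\beta_\ell\rangle .$$

The matrix $\rho_\ell$ is a Markov chain. We write its increment as

$$\xi(x,y)=\langle\Phi(x),\Phi(y)\rangle-\langle x,y\rangle,$$

or as $\xi_\rho$ when $\langle x,y\rangle=\rho$.

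All limits are taken along a sequence of networks with $n,d\to\infty$. The law of $\Phi$ may change arbitrarily along the sequence. A sequence of processes is *C-tight* if it is tight in the Skorohod topology and its limit points have continuous paths.

By isotropy, we may rotate all inputs by one independent Haar matrix $O$. **We do so throughout, and omit $O$ from the notation.** The symbol $\mathbb E_O$ averages over $O$ with the layer fixed, and $\mathbb E$ averages over both.

### 2.1 Known Limits

Let $\Sigma(V)^{\alpha\beta,\gamma\delta}=V^{\alpha\gamma}V^{\beta\delta}+V^{\alpha\delta}V^{\beta\gamma}$. In terms of correlations, the Neural Covariance SDE is

$$d\rho^{\alpha\beta}=\Big[\nu(\rho^{\alpha\beta})-\frac\tau2\rho^{\alpha\beta}\big(1-(\rho^{\alpha\beta})^2\big)\Big]dt+\sqrt\tau\Big[dN^{\alpha\beta}-\frac{\rho^{\alpha\beta}}2\big(dN^{\alpha\alpha}+dN^{\beta\beta}\big)\Big] \tag{2.1}$$

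for $\alpha\neq\beta$, where $N$ is a symmetric matrix of continuous martingales with covariation $\Sigma(\rho)\,dt$.

For the shaped ReLU MLP, $\tau=\lim d/n$ and $\nu$ is a multiple of $\sqrt{1-\rho^2}-\rho\arccos\rho$ (Li et al., 2022). The ReLU ResNet gives the same $\nu$ with $\tau=0$.

For the unshaped ReLU MLP, Li and Nica (2024) study $t^2q_t$, where $q_t=n^2(1-\rho_{\lfloor tn\rfloor})$. In terms of $q$, their limit is

$$dq=\Big(2q-\frac{2\sqrt2}{3\pi}q^{3/2}\Big)dt+2\sqrt2\,q\,dZ, \tag{2.2}$$

with $Z$ a Brownian motion. We take the sign of $2q$ from their one-step expansion and their logarithmic equation. Their theorem displays the opposite sign, which does not matter here.

### 2.2 The Linear Part of a Layer

Let $f$ be a square integrable map from $\mathbb S$ to a Euclidean space. Expand it in spherical harmonics as $f=\sum_kf_k$, using the uniform probability measure.

| Notation | Description |
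|---|---|
| $Ax=f_1(x)$ | linear part |
| $R(x)=f(x)-Ax$ | nonlinear part |
| $c_k=\lVert f_k\rVert_{L^2}^2$ | mass in degree $k$ |
| $\eta=\sum_{k\ne1}c_k$ | nonlinear mass |
| $B=A^\top A-c_1I$ | traceless part of $A^\top A$ |
| $\theta=\lVert B\rVert_F^2/n^2$ | anisotropy of the linear part |

Note that $\|A\|_{\rm op}^2\le c_1+n\sqrt\theta$. For unit vectors with $\langle x,y\rangle=\rho$, put

$$\Gamma(x,y)=x^\top By-\tfrac\rho2\,(x^\top Bx+y^\top By).$$

Define $\xi$ for $f$ as we did for $\Phi$. Expanding $f=A+R$ gives the exact identity

$$\xi(x,y)-\tfrac\rho2\big(\xi(x,x)+\xi(y,y)\big)=\Gamma(x,y)+J_1+J_2, \tag{2.3}$$

where

$$J_1=\langle R(x),A(y-\rho x)\rangle+\langle R(y),A(x-\rho y)\rangle,$$

$$J_2=\langle R(x),R(y)\rangle-\tfrac\rho2\big(|R(x)|^2+|R(y)|^2\big).$$

Given $x$, the vector $y-\rho x$ is uniform on a sphere in $x^\perp$ of radius at most one. Hence

$$\mathbb E_OJ_1^2\le 8\eta\Big(\frac{c_1}n+\sqrt\theta\Big),\qquad |J_2|\le|R(x)|^2+|R(y)|^2. \tag{2.4}$$

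Finally, with $P_k$ the normalized Gegenbauer polynomials of Lemma B.1,

$$\mathbb E_O[\xi_\rho-\rho\,\xi_1]=\sum_{k\ne1}c_k\big(P_k(\rho)-\rho\big). \tag{2.5}$$

## 3 Every Continuous Limit Is a Shaped Limit

We first describe the mechanism. The coefficients in (2.5) are nonnegative, so nonlinearities cannot cancel in the drift. A drift of order $1/d$ therefore forces $|R|$ to be of order $d^{-1/2}$.

This is still large enough to produce noise through the cross term $J_1$. However, $R(x)$ does not depend on the direction in which $y$ leaves $x$, and there are $n-1$ such directions. So $J_1$ is smaller than $d^{-1/2}$, and only $\Gamma$ remains. Rotation invariance fixes the covariance of $\Gamma$ up to one constant.

### 3.1 Precise Results

Let $\mathbb K=\{0,2,3,\dots\}\cup\{\infty\}$, a compact space. For a finite measure $\lambda$ on $\mathbb K$, set

$$\nu_\lambda(\rho)=\sum_{k\in\mathbb K}\lambda_k(\rho^k-\rho),\qquad |\rho|<1,\quad \rho^\infty:=0 .$$

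The equation $\dot\rho=\nu_\lambda(\rho)$ governs the generating function of a branching process in which each particle is replaced by $k$ particles at rate $\lambda_k$. The function $\nu_\lambda$ determines $\lambda$.

**Theorem 3.1 (Classification of Shaped Limits).** *For a sequence of isotropic networks, the following are equivalent.*

*(a) The two-input processes $t\mapsto\rho_{\lfloor td\rfloor}$ started from $0$ and from $\frac12$ are C-tight.*

*(b) For $\rho\in\{0,\frac12\}$, we have $|\mathbb E\xi_\rho|+\mathbb E\xi_\rho^2=O(1/d)$ and $\mathbb E\xi_\rho^4=o(1/d)$.*

*If they hold, then $\mathbb E|\Phi(x)-Ax|^2=O(1/d)$. Moreover, every subsequence has a further subsequence along which the following hold for some $\tau\ge0$ and finite measure $\lambda$ on $\mathbb K$.*

*(i) We have $d\,\mathbb E\xi_0^2\to\tau$, and $d\,\mathbb E\xi_\rho\to\nu_\lambda(\rho)-\frac\tau2\rho(1-\rho^2)$ for $|\rho|<1$.*

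*(ii) For every $m$ and every initial correlation matrix with off-diagonal entries in $(-1,1)$, the processes $\rho_{\lfloor td\rfloor}$ are C-tight. Every limit point solves (2.1) with $\nu=\nu_\lambda$.*

*(iii) If in addition the initial matrix is nonsingular, or $\sum_{k\in\mathbb K} k\lambda_k<\infty$, then the processes converge. The limit law depends only on $\tau$, $\lambda$ and the initial matrix.*

*Conversely, every pair $(\tau,\lambda)$ arises from normalized Gaussian MLPs with $d/n\to\tau$ and activations $z+d^{-1/2}\psi_n(z)$, where $\psi_n$ is bounded in Gaussian $L^2$.*

The main step is to control $A$ and $R$ using very few correlations. We do not require outputs of unit norm here, as we will reuse the lemma in Section 3.2.

**Lemma 3.2 (Approximate Linearity).** *Let $\rho'\to0$ and $\rho''\to\frac12$. Let $f$ be a random square integrable map from $\mathbb S$ to a Euclidean space, and let $h>0$ vary along the sequence. In both parts, the hypotheses on $\xi_\rho$ are required only for $\rho\in\{\rho',\rho'',1\}$.*

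*(i) If $|\mathbb E\xi_\rho|+\mathbb E\xi_\rho^2=O(h)$, then $\mathbb E[\eta+\theta+(c_1-1)^2]=O(h)$.*

*(ii) If $\mathbb E[\eta+\theta]=O(h)$ and $\mathbb E\xi_\rho^4=o(h)$, then $\mathbb E[\eta^2+\theta^2+|R(x)|^4]=o(h)$.*

*Proof.* Put $w^2=\mathbb E_O[\xi_{\rho'}^2+\xi_{\rho''}^2+\xi_1^2]$. By Lemma B.1(i), eventually

$$\tfrac34\big(P_k(\rho')-\rho'\big)-\big(P_k(\rho'')-\rho''\big)\ge\tfrac15\qquad\text{for all }k\neq1 .$$

So (2.5) gives

$$\eta\le5\,\mathbb E_O\big[\tfrac34(\xi_{\rho'}-\rho'\xi_1)-(\xi_{\rho''}-\rho''\xi_1)\big]. \tag{3.1}$$

Since $c_1-1=\mathbb E_O\xi_1-\eta$, we get $\eta+|c_1-1|\le Cw$.

At correlation $\rho'$, Lemma B.1(iii) gives $\mathbb E_O\Gamma^2\ge\theta/2$ and $\mathbb E_O\Gamma^4\le C\theta^2$. By Hölder's inequality, $\mathbb E_O|\Gamma|\ge\sqrt\theta/C$. Then (2.3) and (2.4) imply

$$\sqrt\theta\le C\Big(w+\eta+\sqrt{\eta\,(c_1/n+\sqrt\theta)}\Big).$$

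Absorbing the last $\sqrt\theta$ into the left side, and using $\eta c_1\le\eta+Cw^2$, we obtain

$$\theta\le C(w^2+\eta/n). \tag{3.2}$$

Taking expectations in these bounds proves (i).

For (ii), Jensen's inequality gives $\mathbb Ew^4=o(h)$. Hence

$$\mathbb E\eta^2\le(\mathbb E\eta)^{2/3}(\mathbb E\eta^4)^{1/3}=o(h),$$

and (3.2) gives $\mathbb E\theta^2=o(h)$.

It remains to exclude large values of $R$ on a small part of the sphere. Take $y$ at correlation $\rho''$ from $x$, and define

$$\bar\xi(x)=\mathbb E[\xi(x,y)\mid f,x],\qquad \bar R(x)=\sum_{k\ne1}P_k(\rho'')f_k(x),$$

$$X=|f(x)|^2+|Ax|^2-2=\xi(x,x)+c_1-1+x^\top Bx .$$

The bounds above give $\mathbb E[X^4+\bar\xi^4]=o(h)$. We have $\mathbb E[f(y)\mid f,x]=\rho''Ax+\bar R(x)$ and $2\langle f(x),Ax\rangle=2+X-|R(x)|^2$. Therefore

$$|R(x)|^2=X+\frac2{\rho''}\big(\langle f(x),\bar R(x)\rangle-\bar\xi(x)\big). \tag{3.3}$$

Fix $\kappa>0$ and split $\bar R$ at degree $K$. Apply Lemma B.1(ii) to the low degrees and Chebyshev's inequality to the rest. This gives

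$$\mathbb P(|\bar R(x)|>\kappa)\le C_K\kappa^{-4}\,\mathbb E\eta^2+4\kappa^{-2}\sup_{k>K}P_k(\rho'')^2\,\mathbb E\eta .$$

After division by $h$, the right side has limit superior at most $C\kappa^{-2}4^{-K}$. As $K$ is arbitrary, the probability is $o(h)$.

Since $|f(x)|^2\le2+X$, identity (3.3) now gives $\mathbb P(|R(x)|>\kappa)=o(h)$ for every $\kappa>0$. Also $|R(x)|^2\le4+2X$, so

$$\mathbb E|R(x)|^4\le\kappa^2\,\mathbb E\eta+C\,\mathbb P(|R(x)|>\kappa)+C\,\mathbb EX^4 .$$

Divide by $h$, pass to the limit, and let $\kappa\to0$. ∎

We next identify the limit for a general step size $h$. This freedom will let us deduce the moment bounds from continuity alone.

**Proposition 3.3 (Identification of the Limit).** *Let $h\to0$, and let the isotropic layers $\Phi$ satisfy the hypotheses of Lemma 3.2(ii). Then, uniformly in $\rho$,*

$$|\mathbb E\xi_\rho|+\mathbb E\xi_\rho^2=O(h),\qquad \mathbb E\xi_\rho^4=o(h).$$

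*Along subsequences, conclusions (i)–(iii) of Theorem 3.1 hold with $1/h$ in place of $d$, and*

$$h^{-1}\mathbb E\theta\to\tau,\qquad h^{-1}\mathbb E\eta\to\lambda(\mathbb K)+\tau/2 .$$

*Proof.* Here $\xi_1=0$ and $c_1=1-\eta$. Pass to a subsequence on which $h^{-1}\mathbb E\theta\to\tau$ and the measures $(h^{-1}\mathbb Ec_k)_{k\neq1}$ converge weakly on $\mathbb K$ to some $\tilde\lambda$.

*The drift.* By (2.5) and Lemma B.1(i), we have $|\mathbb E\xi_\rho|\le2\mathbb E\eta$, and $h^{-1}\mathbb E\xi_\rho\to\nu_{\tilde\lambda}(\rho)$ locally uniformly on $(-1,1)$.

*The noise.* By (2.3), (2.4) and Lemma 3.2(ii), uniformly in the inputs,

$$\mathbb E(\xi-\Gamma)^2\le C\Big(\frac{\mathbb E\eta}n+\sqrt{\mathbb E\eta^2\,\mathbb E\theta}+\mathbb E|R(x)|^4\Big)=o(h).$$

By Lemma B.1(iii), the covariance of the variables $h^{-1/2}(x^\alpha)^\top Bx^\beta$ tends to $\tau\Sigma(\rho)$. So the second moments of the increments, divided by $h$, converge uniformly to the diffusion matrix of (2.1).

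Since $\mathbb E\Gamma^4\le C\mathbb E\theta^2=o(h)$, we also have $\mathbb P(|\xi|>\kappa)=o(h)$ for each $\kappa>0$. Together with $|\xi|\le2$ and $\mathbb E\xi^2=O(h)$, this gives $\mathbb E\xi^4=o(h)$.

*The cubic term.* We claim that $\tilde\lambda_3\ge\tau/2$. Put $b(x)=x^\top Bx$ and $g(x)=b(x)Ax$. Then $\mathbb E_Ob=0$, $h^{-1}\mathbb Eb^2\to2\tau$ and $\mathbb Eb^4=o(h)$. The constraint $|\Phi(x)|=1$ reads

$$2\langle R(x),Ax\rangle=\eta-b(x)-|R(x)|^2 .$$

Using Cauchy–Schwarz on $b|R|^2$ and $b^3$, we find

$$h^{-1}\mathbb E\langle R,g\rangle\to-\tau,\qquad h^{-1}\mathbb E|g|^2=h^{-1}\mathbb E[b^2(c_1+b)]\le2\tau+o(1).$$

The map $g$ has only degrees one and three, and $R$ has no degree one. Hence $\mathbb E\langle R,g\rangle$ involves only the degree three part of $\Phi$. Cauchy–Schwarz gives $\tau^2\le2\tau\tilde\lambda_3$, which proves the claim.

Define $\lambda$ by removing mass $\tau/2$ from $\tilde\lambda$ at $k=3$. Then $\nu_{\tilde\lambda}$ is exactly the drift of (2.1) with $\nu=\nu_\lambda$.

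*Convergence.* Let $\mathcal L$ be the generator of (2.1). Write $\rho^{\circ k}$ for entrywise powers, with $\rho^{\circ\infty}=I$. For nonsingular $\rho$, Itô's formula and the Schur product theorem give

$$\mathcal L(-\log\det\rho)=\frac{\tau m(m-1)}2-\sum_k\lambda_k\operatorname{Tr}\big(\rho^{-1}(\rho^{\circ k}-\rho)\big)\le\frac{\tau m(m-1)}2+m\lambda(\mathbb K).$$

Apply Proposition A.1 with $H=-\sum_{\alpha<\beta}\log(1-(\rho^{\alpha\beta})^2)$, using this bound for each pair. This proves (ii). With $H=-\log\det\rho$ it proves (iii) for nonsingular initial matrices, since $\Sigma^{1/2}$ is smooth on positive definite matrices.

Finally, suppose that $\sum k\lambda_k<\infty$. Add the inputs $\sqrt{1-\kappa^2}\,x^\alpha+\kappa e_\alpha$, where the $e_\alpha$ are orthonormal and orthogonal to the original inputs. The new inputs have a nonsingular correlation matrix, so their limit law is determined.

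In (2.1), the drift of $1-\rho$ is at most $(\tau+\sum k\lambda_k)(1-\rho)$. Thus in any joint limit point, each input and its perturbation have mean squared distance at most $2\kappa^2e^{Ct}$ at time $t$. Letting $\kappa\to0$ determines the finite-dimensional distributions for the original inputs. ∎

*Proof of Theorem 3.1.* If (b) holds, Lemma 3.2(i) and Proposition 3.3 apply with $h=1/d$. They give (a) and the stated conclusions.

Now assume (a). Fix one of the two initial values, a neighbourhood $I$ of it, and $\kappa>0$. Put

$$p=\inf_{\rho\in I}\mathbb P(|\xi_\rho|>\kappa).$$

By C-tightness, there is $t>0$ such that eventually the chain stays in $I$ for $\lfloor td\rfloor$ steps with probability at least $3/4$. Let $T$ be the first step whose increment exceeds $\kappa$ in absolute value. C-tightness also gives $\mathbb P(T\le td)\to0$. On the other hand, eventually

$$\mathbb P(T\le td)\ge\sum_{\ell<\lfloor td\rfloor}p\,\mathbb P(T>\ell,\ \rho_\ell\in I)\ge\tfrac12\lfloor td\rfloor\,p .$$

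So $p=o(1/d)$. A diagonal argument gives $\kappa_n\to0$, $\rho'\to0$ and $\rho''\to\frac12$ such that $\mathbb P(|\xi_\rho|>\kappa_n)=o(1/d)$ for $\rho\in\{\rho',\rho''\}$.

Set $h=\mathbb E[\eta+\theta]+1/d$. Since $|\xi|\le2$, identity (2.3) implies $\xi^2\le(\Gamma+J_1)^2+4|J_2|$. As $\theta\le1$, it follows that $\mathbb E\xi_\rho^2\le Ch$ for every $\rho$. Therefore

$$\mathbb E\xi_\rho^4\le C\kappa_n^2h+o(1/d)=o(h)\qquad\text{for }\rho\in\{\rho',\rho''\}.$$

Lemma 3.2(ii) applies. It gives $h^2=o(h)$, so $h\to0$.

Suppose that $dh\to\infty$ along a subsequence. By Proposition 3.3, along a further subsequence $\rho_{\lfloor t/h\rfloor}$ converges to a solution of (2.1) with $\lambda(\mathbb K)+3\tau/2=1$. But $1/h=o(d)$, so (a) forces the solutions from $0$ and $\frac12$ to be constant. This requires $\tau=0$ and $\nu_\lambda(0)=\nu_\lambda(\frac12)=0$. Then $\lambda=0$, a contradiction.

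Hence $h=O(1/d)$, and Proposition 3.3 gives (b). The converse statement is Lemma B.2. ∎

The first consequence is that no residual block with $d^{-1/2}$ scaling can generate noise, whatever the ratio $d/n$.

**Corollary 3.4 (Residual Networks).** *Suppose that isotropic layers satisfy $\mathbb E|\Phi(x)-x|^2=O(1/d)$ and $\mathbb E|\Phi(x)-x|^4=o(1/d)$ for uniform $x$. Then Theorem 3.1 applies with $\tau=0$, so every limit solves an ODE $\dot\rho^{\alpha\beta}=\nu_\lambda(\rho^{\alpha\beta})$.*

*Proof.* Let $\omega=\mathbb E_O|\Phi(x)-x|^2=\eta+\|A-I\|_F^2/n$. Condition (b) follows from $|\mathbb E\xi|\le2\mathbb E\eta$ and $|\xi(x,y)|\le|\Phi(x)-x|+|\Phi(y)-y|$. Also

$$\|B\|_F\le\|A^\top A-I\|_F\le(1+\|A\|_{\rm op})\|A-I\|_F .$$

Thus $\theta\le(4/n+2\sqrt\theta)\,\omega$, which gives $\theta\le8\omega/n+4\omega^2$. So $d\,\mathbb E\theta\to0$. ∎

**Corollary 3.5 (Bayesian Predictions).** *In the setting of Theorem 3.1(iii), attach a standard Gaussian linear readout after layer $d$. For every bounded, continuous, positive likelihood of the $m$ outputs, their posterior law has the same limit as for a shaped MLP with parameters $(\tau,\lambda)$.*

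*Proof.* Given $\rho_d$, the outputs have law $\mathcal N(0,\rho_d)$. So the two priors have the same weak limit. Multiplying by the likelihood and normalizing preserves weak convergence. ∎

### 3.2 Unnormalized Layers and Attention

Now let an input be a matrix $X\in\mathbb R^{n\times k}$ whose columns are $k$ tokens, with $k$ fixed. Let $\Phi:\mathbb R^{n\times k}\to\mathbb R^{n'\times k}$ be a jointly measurable random map. We call it isotropic if, for any finite set of inputs, the law of the Gram matrix of all output tokens depends only on that of all input tokens. Put $\xi(X,Y)=\Phi(X)^\top\Phi(Y)-X^\top Y$.

We write $\approx$ for equality up to an error that is $o(d^{-1/2})$ in $L^2$, uniformly over bounded inputs. Such errors do not affect diffusion coefficients.

**Theorem 3.6 (Rigidity of the Noise).** *Suppose that, uniformly over bounded inputs, the entries of $\xi$ satisfy $|\mathbb E\xi|+\mathbb E\xi^2=O(1/d)$ and $\mathbb E\xi^4=o(1/d)$. Then there are a traceless symmetric matrix $B$ and $k\times k$ matrices $S(X)$, determined by $\Phi$, such that $\mathbb E\|B\|_F^2/n^2=O(1/d)$ and*

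$$\xi(X,Y)\approx X^\top BY+S(X)^\top X^\top Y+X^\top Y\,S(Y). \tag{3.4}$$

The right side is the first order effect of the map $X\mapsto(I+\frac12B)X(I+S(X))$. It consists of a linear map shared by all inputs and an input-dependent mixing of tokens. When $k=1$, the mixing is a scalar and cancels from the correlation. So the correlation noise is that of (2.1), with a constant $\tau$ that cannot depend on the norms.

*Proof.* For $x\in\mathbb S$, let $f(x)$ be the first column of $\Phi(x,\dots,x)$. Define $A,B,c_1,\theta$ from $f$. Both parts of Lemma 3.2 apply with $h=1/d$.

We first show that the same $A$ approximates $\Phi$ on every input. Let $z$ be the $i$th column of $X$, with $|z|\le M$. Write $z=M(x+y)$ with $x,y\in\mathbb S$, and put

$$e=\Phi(X)_i-M\big(f(x)+f(y)\big).$$

The same combination of the inputs vanishes, so $|e|^2$ is a linear combination of entries of $\xi$ with bounded coefficients. Hence $\mathbb E|e|^2=O(1/d)$ and $\mathbb E|e|^8=o(1/d)$. Hölder's inequality gives $\mathbb E|e|^4=o(1/d)$. Combining this with Lemma 3.2, the remainder $R(X)=\Phi(X)-AX$ satisfies

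$$\mathbb E\|R(X)\|_F^2=O(1/d),\qquad\mathbb E\|R(X)\|_F^4=o(1/d).$$

In particular $R(X)^\top R(Y)\approx0$.

Let $\Pi_X=X(X^\top X)^+X^\top$ be the projection onto the span of the tokens of $X$. Given $X$, each column of $(I-\Pi_X)Y$ has a uniform direction in a space of dimension at least $n-k$. So, by Cauchy–Schwarz,

$$\mathbb E\|R(X)^\top A(I-\Pi_X)Y\|_F^2\le C\,\mathbb E\Big[\|R(X)\|_F^2\Big(\frac{c_1}n+\sqrt\theta\Big)\Big]=o(1/d).$$

The same holds with $X$ and $Y$ exchanged. Expanding $\xi(X,Y)$ now gives (3.4) with

$$S(X)=(X^\top X)^+X^\top A^\top R(X)+\tfrac12(c_1-1)I. \qquad ∎$$

## 4 The Limits of Unshaped Networks

An unshaped layer is far from linear, and Theorem 3.1 does not apply to it. It may nevertheless be nearly linear on a small cap of the sphere. Let $\varepsilon\to0$ at any rate, and put

$$q^{\alpha\beta}_\ell=\frac{1-\rho^{\alpha\beta}_\ell}{\varepsilon^2}=\frac{|x^\alpha_\ell-x^\beta_\ell|^2}{2\varepsilon^2}.$$

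At this scale the cap looks flat. Theorem 3.6 reduces the noise to a shared linear map and an input-dependent dilation about the centre of the cap. Since the centre is arbitrary, we expect the dilation factor to be the same for all inputs. This leaves two noise parameters.

### 4.1 Full Derivation

A *branching mechanism* is a function of the form

$$\Psi(q)=aq+cq^2+\int_0^\infty\big(e^{-rq}-1+rq\mathbf 1_{r<1}\big)\,\Pi(dr), \tag{4.1}$$

with $a\in\mathbb R$, $c\ge0$ and $\int(1\wedge r^2)\,\Pi(dr)<\infty$. Let $\zeta_q$ be the one-layer increment of the two-input chain at state $q$. Our hypothesis is the usual moment condition for a diffusion approximation of this scalar chain.

**Theorem 4.1 (Classification of Unshaped Limits).** *Consider isotropic networks such that, uniformly on bounded subsets of $[0,\infty)$,*

$$d\,\mathbb E\zeta_q\to-\Psi(q),\qquad d\,\mathbb E\zeta_q^2=O(1),\qquad d\,\mathbb E\zeta_q^4\to0, \tag{4.2}$$

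*for some continuous $\Psi$. Then $\Psi$ is a branching mechanism.*

*Moreover, every subsequence has a further subsequence and constants $\tau,\sigma\ge0$ with the following property. For every $m$ and all convergent initial conditions, the processes $q_{\lfloor td\rfloor}$ are C-tight, and every limit point solves*

$$dq^{\alpha\beta}=-\Psi(q^{\alpha\beta})\,dt+dM^{\alpha\beta},$$

*where the continuous local martingales $M^{\alpha\beta}$ satisfy*

$$\frac{d\langle M^{\alpha\beta},M^{\gamma\delta}\rangle}{dt}=\frac\tau2\big(q^{\alpha\delta}+q^{\beta\gamma}-q^{\alpha\gamma}-q^{\beta\delta}\big)^2+\sigma^2q^{\alpha\beta}q^{\gamma\delta}. \tag{4.3}$$

*Conversely, every triple $(\Psi,\tau,\sigma)$ arises from some sequence of isotropic networks.*

For two inputs, the limit is therefore always

$$dq=-\Psi(q)\,dt+\sqrt{2\tau+\sigma^2}\;q\,dZ .$$

Up to time reversal, this is the equation for the Laplace exponent of a continuous-state branching process in a Brownian environment (Palau and Pardo, 2017). In particular, the proportionality of the noise to $q$ in (2.2) is forced by isotropy. The exponent $3/2$ could be replaced by any number in $[1,2]$, and by no other.

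*Proof of Theorem 4.1.*

*Step 1: a flat chart.* Fix a pole $o\in\mathbb S$. For $v\in o^\perp$, put

$$r_v=\sqrt{1+\varepsilon^2|v|^2},\qquad x(v)=\frac{o+\varepsilon v}{r_v},\qquad f(v)=\frac{r_v\Phi(x(v))-\Phi(o)}\varepsilon .$$

For bounded $v,w$, the pair $x(v),x(w)$ has $q=\frac12|v-w|^2+O(\varepsilon^2)$. Write $\zeta(v,w)$ for its increment. A direct expansion gives

$$\xi_f(v,w):=\langle f(v),f(w)\rangle-\langle v,w\rangle=r_v\zeta(v,0)+r_w\zeta(w,0)-r_vr_w\zeta(v,w). \tag{4.4}$$

Thus $f$ is an isotropic map on $o^\perp$ satisfying the hypotheses of Theorem 3.6 with $k=1$. From now on the Haar rotation acts on $o^\perp$, and we write $s(v)$ for the scalar $S(v)$.

By (4.4), $r_vr_w\zeta(v,w)=\frac12\xi_f(v,v)+\frac12\xi_f(w,w)-\xi_f(v,w)$. Hence

$$\zeta(v,w)\approx\tfrac12(v-w)^\top B(v-w)+\langle v-w,\ s(v)v-s(w)w\rangle . \tag{4.5}$$

Taking $w=0$ shows that $\|s(v)\|_{L^2}=O(d^{-1/2})$ for bounded $v$ with $|v|\ge\frac12$.

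*Step 2: the dilation is constant.* Let $v,y$ be orthogonal, with norms between $1$ and a fixed constant. We show that $s(v)\approx s(y)$.

Fix an integer $K$. For $0\le j\le K$, consider the points

$$a_j=jy/r_v,\qquad b_j=v+jy,$$

which lie on two parallel lines. The reflection of $\mathbb R^n$ that exchanges $o$ and $x(v)$ fixes $y$. It therefore exchanges $x(a_j)$ and $x(b_j)$ for every $j$.

For $0<j<K$, set $(u_{j-1},u_j,u_{j+1})=(1,-2,1)$ and

$$L=\sum_{i=j-1}^{j+1}u_i\big[\zeta(a_i,b_j)-\zeta(a_i,a_j)\big],\qquad L'=\sum_{i=j-1}^{j+1}u_i\big[\zeta(b_i,a_j)-\zeta(b_i,b_j)\big].$$

By the reflection and isotropy, $L$ and $L'$ have the same law.

Insert (4.5), and use $\sum u_i=0$, $\sum u_ia_i=\sum u_ib_i=0$ and $b_j-a_j=v+O(\varepsilon^2)$. The terms involving $B$ cancel, leaving

$$L\approx-\Big\langle v,\sum_iu_is(a_i)a_i\Big\rangle=0,\qquad L'\approx\Big\langle v,\sum_iu_is(b_i)b_i\Big\rangle=|v|^2\sum_iu_is(b_i).$$

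So the second differences of $j\mapsto s(b_j)$ are $\approx0$. Summing them gives

$$K\big(s(b_1)-s(b_0)\big)\approx s(b_K)-s(b_0).$$

By (4.5) again,

$$|v|^2s(b_j)\approx\zeta(a_j,b_j)-\tfrac12v^\top Bv .$$

The pair $a_j,b_j$ has $q=\frac12|v|^2+o(1)$ for each $j$. So (4.2) gives $\limsup\sqrt d\,\|s(b_j)\|_{L^2}\le C$, with $C$ independent of $j$ and $K$. It follows that

$$\limsup\sqrt d\,\|s(v+y)-s(v)\|_{L^2}\le2C/K .$$

As $K$ is arbitrary, $s(v+y)\approx s(v)$. Exchanging $v$ and $y$ gives $s(v)\approx s(y)$.

*Step 3: the covariance.* Take $m$ inputs with bounded $q^{\alpha\beta}$. By isotropy we may assume that $o$ is proportional to $x^1+\varepsilon e'$, with $e'$ a unit vector orthogonal to all inputs. Their chart coordinates $v_\alpha$ are then bounded and satisfy $|v_\alpha|\ge1$.

Choose a unit vector $e\in o^\perp$ orthogonal to every $v_\alpha$. Step 2 gives $s(v_\alpha)\approx s(e)$, so

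$$\zeta(v_\alpha,v_\beta)\approx\tfrac12(v_\alpha-v_\beta)^\top B(v_\alpha-v_\beta)+2s(e)\,q^{\alpha\beta}.$$

The two terms are asymptotically uncorrelated. Indeed, $B$ is traceless, so for $u\perp e$ the conditional mean of $u^\top Bu$ given $\Phi$ and $e$ is $-|u|^2e^\top Be/(n-2)$.

Pass to a subsequence on which $d\,\mathbb E\|B\|_F^2/n^2\to\tau$ and $4d\,\mathbb Es(e)^2\to\sigma^2$. Neither quantity depends on the inputs. We have

$$\langle v_\alpha-v_\beta,v_\gamma-v_\delta\rangle=q^{\alpha\delta}+q^{\beta\gamma}-q^{\alpha\gamma}-q^{\beta\delta}+O(\varepsilon^2).$$

By Lemma B.1(iii), $d$ times the second moments of the increments therefore converges to (4.3), uniformly on bounded sets.

*Step 4: the drift.* Suppose that $\sum u_i=0$ and $\sum u_iv_i=0$. By (4.4),

$$0\le d\,\mathbb E\Big|\sum_iu_if(v_i)\Big|^2\longrightarrow\sum_{i,j}u_iu_j\Psi\big(\tfrac12|v_i-v_j|^2\big).$$

Now let $u_i,v_i$ be arbitrary. Take $w,w'$ orthogonal to each other and to all $v_i$, with squared length $2\kappa$. The points $v_i,\ v_i+w,\ v_i+w',\ v_i+w+w'$, with weights $u_i,-u_i,-u_i,u_i$, satisfy both constraints. Hence

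$$q\mapsto\Psi(q)-2\Psi(q+\kappa)+\Psi(q+2\kappa)$$

is a positive definite function of half the squared distance in every dimension. By Schoenberg (1938), a continuous function with this property is completely monotone.

Divide by $\kappa^2$ and let $\kappa\to0$. We obtain $(-1)^j\Psi^{(j)}\ge0$ in the sense of distributions on $(0,\infty)$, for all $j\ge2$. So $\Psi$ is smooth there, and Bernstein's theorem gives

$$\Psi''(q)=\int_{[0,\infty)}e^{-rq}\mu(dr).$$

Continuity at zero implies $\int_0^1q\Psi''(q)\,dq<\infty$, and hence $\int(1\wedge r^{-2})\,\mu(dr)<\infty$. Also $\Psi(0)=0$, because $\zeta_0=0$. Integrating twice gives (4.1), with $c=\mu(\{0\})/2$ and $\Pi(dr)=r^{-2}\mu(dr)$.

Finally, $-\Psi$ is concave, so $-\Psi(q)\le C(1+q)$. Proposition A.1 with $H=\sum q^{\alpha\beta}$ gives tightness and identifies the limit points. The converse is Lemma B.3. ∎

## 5 Discussion

**Shaping and Skip Connections.** The agreement between ResNets and shaped MLPs is an instance of a general law. A normalized isotropic architecture enters its continuous limit only through $\tau$ and $\lambda$. Both can be computed from two inputs and one layer, and a shaped MLP can match any values. Thus every such architecture has an effective depth-to-width ratio $\tau$ and an effective activation. Since $\tau=\lim d\,\mathbb E\theta$ depends only on the linear parts, products of random matrices are the only source of randomness in the limit.

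**Normalization Methods.** Per-example normalization inside a layer can change $\tau$ and $\lambda$, but it cannot produce a new type of equation. In this sense its effect at initialization can always be reproduced by shaping. Batch normalization is not covered by Theorem 3.1, since the output for one example depends on the others.

**Limitations.** The results concern the prior, and hence Bayesian inference on a fixed data set. Gradient descent also depends on the parametrization, so architectures with the same limit may still train differently. We do not classify limits with jumps. For attention we classify only the noise, and in Theorem 4.1 we do not prove uniqueness in law for the matrix equation. Finally, a ResNet that applies its activation directly to the residual stream is not isotropic at finite width, although the known ReLU limit lies in our family.

## A Background on Diffusion Approximation

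We use the following localized form of a standard criterion.

**Proposition A.1.** *Consider Markov chains $Y$ on a closed set $E\subset\mathbb R^p$, whose initial states converge to a point of a relatively open set $U\subset E$. Suppose that $h\to0$ and that, uniformly on compact subsets of $U$, the increments $\Delta$ satisfy*

$$h^{-1}\mathbb E\Delta\to b,\qquad h^{-1}\mathbb E\Delta\Delta^\top\to a,\qquad h^{-1}\mathbb E|\Delta|^4\to0,$$

*with $a,b$ continuous. Let $\mathcal L$ be the corresponding diffusion generator. Suppose that a smooth $H\ge0$ on $U$ has compact sublevel sets and satisfies $\mathcal LH\le C(1+H)$.*

*Then $Y_{\lfloor t/h\rfloor}$ is C-tight. Every limit point stays in $U$ and solves the martingale problem for $\mathcal L$. If $b$ is locally Lipschitz and $a=\varsigma\varsigma^\top$ with $\varsigma$ locally Lipschitz, the solution is unique and the chains converge.*

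*Proof.* Stop the chains on leaving $\{H\le r\}$. The stopped chains are C-tight, and their limit points solve the martingale problem up to the exit time (Stroock and Varadhan, 1979, Section 11.2). By the bound on $\mathcal LH$ and Gronwall's inequality, the limiting probability of exit before a fixed time is $O(1/r)$. Let $r\to\infty$. The last claim follows from pathwise uniqueness. ∎

## B Technical Lemmas

**Lemma B.1 (Spherical Harmonics).**

*(i) If $Y$ is a spherical harmonic of degree $k$, its average over $\{y\in\mathbb S:\langle x,y\rangle=\rho\}$ is $P_k(\rho)Y(x)$. Here $|P_k|\le1$ and $P_1(\rho)=\rho$. As $n\to\infty$, $P_k(\rho)\to\rho^k$ uniformly in $k$ and locally uniformly in $\rho\in(-1,1)$.*

*(ii) A vector-valued harmonic of degree $k$ satisfies $\|Y\|_{L^4}\le3^{k/2}\|Y\|_{L^2}$.*

*(iii) If $B$ is symmetric and traceless, then*

$$\mathbb E_O[(x^\top By)(z^\top Bw)]=\frac{\|B\|_F^2}{(n-1)(n+2)}\Big(\langle x,z\rangle\langle y,w\rangle+\langle x,w\rangle\langle y,z\rangle-\frac2n\langle x,y\rangle\langle z,w\rangle\Big).$$

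*For unit vectors, $\mathbb E_O(x^\top By)^4\le C\|B\|_F^4/n^4$.*

*Proof.* Part (i) is the Funk–Hecke formula together with Laplace's representation

$$P_k(\rho)=\mathbb E\big(\rho+i\sqrt{1-\rho^2}\,u\big)^k,$$

where $u$ is a coordinate of a uniform unit vector in $\mathbb R^{n-1}$ (Atkinson and Han, 2012, Chapter 2). The convergence holds because $u\to0$ in probability and the powers $z^k$ are equicontinuous on compact subsets of the open unit disc.

For (ii), extend $Y$ to a homogeneous polynomial and let $g$ be a standard Gaussian vector. Gaussian hypercontractivity gives $\|Y(g)\|_4\le3^{k/2}\|Y(g)\|_2$. The factor $|g|^k$ is independent of the direction of $g$, and its $L^4$ norm is at least its $L^2$ norm. So it can be removed. Minkowski's inequality gives the vector-valued case.

For (iii), the orthogonal group acts irreducibly on traceless symmetric matrices, a space of dimension $(n-1)(n+2)/2$. The covariance of $O^\top BO$ is therefore a multiple of the identity on that space, which gives the formula. The fourth moment bound follows from (ii) with $k=2$ and polarization. ∎

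**Lemma B.2 (Realizing Shaped Limits).** *Every pair $(\tau,\lambda)$ in Theorem 3.1 arises from normalized shaped MLPs.*

*Proof.* First let $\lambda$ have finite support not containing $\infty$. Let $H_k$ be the orthonormal Hermite polynomials, and take

$$\varphi(z)=z+d^{-1/2}\sum_k\sqrt{\lambda_k}\,H_k(z),\qquad\Phi(x)=\frac{\varphi(Wx)}{|\varphi(Wx)|},\qquad \frac dn\to\tau,$$

where $W$ has iid standard Gaussian entries.

Put $S_{xy}=n^{-1}\langle\varphi(Wx),\varphi(Wy)\rangle$. This is an average of iid variables with mean $\rho+d^{-1}\sum\lambda_k\rho^k$ and uniformly bounded moments of each order. The new correlation $S_{xy}/\sqrt{S_{xx}S_{yy}}$ is bounded, and is a smooth function of the three averages near their means. Since $\varphi$ tends to the identity, a second order Taylor expansion gives

$$\mathbb E\xi_\rho=\frac{\nu_\lambda(\rho)}d-\frac{\rho(1-\rho^2)}{2n}+o(1/d),\qquad\mathbb E\xi_\rho^2=\frac{(1-\rho^2)^2}n+o(1/d),\qquad\mathbb E\xi_\rho^4=O(d^{-2}).$$

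So condition (b) holds, and conclusion (i) identifies the parameters as $(\tau,\lambda)$.

Such measures are weakly dense among the finite measures on $\mathbb K$. A diagonal argument, applied to these moments at rational $\rho$, gives the general case. ∎

**Lemma B.3 (Realizing Unshaped Limits).** *Every triple $(\Psi,\tau,\sigma)$ in Theorem 4.1 arises from isotropic networks.*

*Proof.* Every branching mechanism is a locally uniform limit of mechanisms of the form

$$-\Psi(q)=aq+\int(1-e^{-rq})\,\Pi(dr),\qquad 0<|\Pi|<\infty,$$

where $|\Pi|$ is the total mass. To see this, discard small $r$ in (4.1), and approximate $q^2$ by $2r^{-2}(e^{-rq}-1+rq)$ with $r$ small. By a diagonal argument it suffices to treat this form.

Let $n=3N$ and $e^4d/N\to\tau$. In each layer, draw independently a standard Gaussian matrix $W\in\mathbb R^{N\times n}$, standard Gaussian vectors $w_i\in\mathbb R^n$, numbers $r_i\sim\Pi/|\Pi|$, and a fair sign. Put

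$$\kappa^2=1+\frac{a+\tau}d\pm\frac\sigma{\sqrt d},\qquad p=\frac{\varepsilon^2|\Pi|}d,\qquad F(x)=\frac{e^{\kappa Wx}}{|e^{\kappa Wx}|},$$

with the exponential taken entrywise. Define the isotropic layer

$$\Phi(x)=\Big(\sqrt{1-p}\,F(x),\ \sqrt{p/N}\,\big(\cos(\sqrt{r_i}\,w_i^\top x/\varepsilon),\ \sin(\sqrt{r_i}\,w_i^\top x/\varepsilon)\big)_{i\le N}\Big).$$

The trigonometric block contributes at most $2|\Pi|/d$ to the new value of $q$. The mean of this contribution is exactly $d^{-1}\int(1-e^{-rq})\,\Pi(dr)$.

For the first block, let $\pi_i=F(x^1)_i^2$ and $\chi=\sum\pi_i^2$. The first two derivatives of $F$ are bounded by polynomials in $\|W\|_{\rm op}$. So as $\varepsilon\to0$ with $n$ and $d$ fixed, its contribution for the pair $\alpha,\beta$ is

$$\frac{\kappa^2}2\Big[\sum_i\pi_ig_i^2-\Big(\sum_i\pi_ig_i\Big)^2\Big]+o(1),\qquad g=Wu,$$

in $L^4$, uniformly for bounded $q$. Here $u$ is the projection of $(x^\alpha-x^\beta)/\varepsilon$ onto $(x^1)^\perp$, so $g$ is independent of $\pi$ and $\kappa$. We take $\varepsilon$ small enough that all these errors, and $p$, are $o(1/d)$.

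By the law of large numbers, $N\chi\to e^4$. All moments of $N\chi$ are bounded, as Jensen's inequality controls the negative moments of its denominator. Given $\pi$ and $\kappa$, the variable $\frac12\sum\pi_ig_i^2$ has mean $\frac12|u|^2$, and its covariance for two directions $u,u'$ is $\frac12\chi\langle u,u'\rangle^2$. The subtracted term $\frac12(\sum\pi_ig_i)^2$ has conditional mean $\frac12\chi|u|^2$ and $L^4$ norm $O(1/N)$.

It follows that the first block has drift $aq/d+o(1/d)$. Its covariance, including the random sign in $\kappa^2$, is $d^{-1}$ times (4.3), up to $o(1/d)$. The fourth moments of the increments are $O(d^{-2})$. Thus (4.2) holds with the required $\Psi$, $\tau$ and $\sigma$. ∎
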